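# Minimax Swap-Agnostic Regression for Smooth Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A swap-agnostic predictor competes with a comparator that may use a new hypothesis for every forecast value. Known nonparametric guarantees reach accuracy $\epsilon$ by paying for a full regression problem in each of $\epsilon^{-1/2}$ buckets. The resulting entropy rates are optimal online for specially built classes. This does not identify the rate of any classical smoothness class.

We prove that with i.i.d. data every Hölder ball admits a polynomially faster rate. For smoothness $s\le2$ in every dimension $D$, and for every $s$ when $D=1$, the minimax swap excess from $m$ samples is

$$\widetilde\Theta\Big(m^{-2/(2+D/s+\theta)}+m^{-s/D}\Big).$$

Here $\theta$ equals $\frac{D}{D+s}$ for $s\le1$, $\frac{D+s-1}{D+2s-1}$ for $1\le s\le2$, and $\frac{s-1}{s}$ for $D=1$, $s\ge2$. It measures how many forecast values smooth comparators can force inside a small cube. The upper bound replaces the common grid by short local menus, which we count through convex geometry and the zero sets of smooth functions. Staircase constructions give matching lower bounds against all randomized predictors.

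## 1 Introduction

Anyone who sees a forecast can try to improve it with a model fitted only to the cases that received that forecast. A predictor is swap-agnostic for a class $\mathcal H$ when no such attempt helps (Gopalan et al., 2023). Under square loss, the swap excess of a randomized predictor $\pi$ on a distribution $P$ is

$$\mathrm{Swap}_P(\pi)=\sup_{\phi:[0,1]\to\mathcal H}\mathbb E\big[(p-Y)^2-(\phi(p)(X)-Y)^2\big],\tag{1}$$

where $(X,Y)\sim P$, $p\sim\pi(X)$, and the selector $\phi$ is measurable.

For finite and linear classes, the worst-case excess from $m$ samples is now known to have order $m^{-2/3}$ up to logarithms (Okoroafor, 2026a; Dewasurendra, 2026). Dewasurendra (2026) also treats infinite classes, by running one regression learner in each forecast bucket. For entropy exponent $\alpha$, the online regret per round is $T^{-2/(3+\alpha)}$ when $\alpha\le2$ and $T^{-2/(2\alpha+1)}$ when $\alpha\ge2$. Countable-axis and gated classes attain these rates.

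Each of those classes reads a baseline probability from the context and repeats a whole regression problem at every baseline. The standard classes of nonparametric statistics have no such coordinate. It is therefore unclear how many buckets they need, and what replaces the classical rate $m^{-2s/(2s+D)}$ of Stone (1982). We study this question for Hölder balls in the offline setting.

**Contributions.** We prove the following.

- We determine the minimax swap excess up to logarithms for all $s\le2$ and all $D$, and for all $s$ when $D=1$. The exponent changes form at $s=1$, at $s=2$, and at a critical dimension. For every pair $(s,D)$, the rate is polynomially faster than the entropy rate.
- Two costs vanish at opposite ends of this range. For $s\le2$ and $D/s\ge2+\theta$, the rate is the uniform-convergence rate $m^{-s/D}$, with no polynomial price for swapping. This covers $s=2$ in all dimensions $D\ge6$. For $D=1$ and $s\ge2$, the rate is $m^{-2/3}$, the same as for linear predictors.
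- We give a reduction that charges each cube only for the forecast values it needs. The charge is convex in the predictor, so it suffices to find short menus against one comparator at a time.

To our knowledge, the rates, the menu construction, and the sample bound in Lemma 4 are new. Section 2.2 identifies the ideas we borrow. Our learner is not computationally efficient, and our exponents do not match when $s>2$ and $D\ge2$.

## 2 Setup and Closest Guarantees

Contexts lie in $[0,1)^D$ and outcomes are binary. Fix $s>0$ and put $\ell=\lceil s\rceil-1$. For $f:\mathbb R^D\to\mathbb R$, let $[f]_s$ be the least number that bounds all partial derivatives of orders $1,\dots,\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. The comparator class is

$$\mathcal H=\{h:\mathbb R^D\to[0,1]\ :\ [h]_s\le1\}.$$

It is convex and contains the constants in $[0,1]$. Its entropy exponent is $\alpha=D/s$. Define

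$$\mathcal M_m=\inf_{\widehat\pi}\sup_P\ \mathbb E\,\mathrm{Swap}_P(\widehat\pi),$$

where $\widehat\pi$ is any randomized predictor built from $m$ i.i.d. samples. Nothing is assumed about $P$. Constants $c,C$ depend only on $s$ and $D$ and may change between lines. Put

$$\lambda=\begin{cases}D/s,&s\le1,\\ 1+(D-1)/s,&1<s\le2,\\ (s-1)(D+1)/2,&s>2,\end{cases}\qquad\theta=\frac{\lambda}{1+\lambda}.\tag{2}$$

**Theorem 1 (Minimax rate).** *If $s\le2$ or $D=1$, then*

$$\mathcal M_m=\widetilde\Theta\big(m^{-2/(2+\alpha+\theta)}+m^{-1/\alpha}\big).\tag{3}$$

*If $s>2$ and $D\ge2$, then*

$$\mathcal M_m=\widetilde O\big(m^{-2/(2+\alpha+\theta)}+m^{-2/(2\alpha+\theta)}\big),\tag{4}$$

*and the lower bound in (3) holds with $\lambda$ replaced by $\max\{s-1,\ 1+(D-1)/s\}$. The lower bounds lose no logarithmic factor.*

Setting $\theta=1$ in (4) gives the entropy rate, and (2) always has $\theta<1$. Setting $\theta=0$ in the first term gives Stone's rate.

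**Table 1:** Exponent $q$ in the rate $m^{-q}$ for Hölder balls. The first two rows are Theorem 10 and Corollary 5 of Dewasurendra (2026).

| $(D,s)$ | $(1,1)$ | $(1,2)$ | $(2,2)$ | $(4,2)$ | $(6,2)$ |
|---|---|---|---|---|---|
| Offline conversion | $2/5$ | $1/2$ | $2/5$ | $2/7$ | $2/9$ |
| Online regret per round | $1/2$ | $4/7$ | $1/2$ | $2/5$ | $2/7$ |
| This work, upper and lower | $4/7$ | $2/3$ | $5/9$ | $14/33$ | $1/3$ |

### 2.1 Where a uniform grid overpays

An informal count explains the exponents. At accuracy $\epsilon$, comparators act independently on cubes of side $r$ with $r^s=\sqrt\epsilon$. Each pair of a cube and a forecast value then costs about $1/\epsilon$ samples. A grid of $N=\epsilon^{-1/2}$ values pays for $Nr^{-D}$ pairs, which gives $\epsilon^{-(3+\alpha)/2}$ samples.

To rule out a forecast $p$, a comparator must lie above $p$ where the conditional mean is higher and below $p$ where it is lower. It also needs a margin where the mean is close to $p$. Smoothness limits how many nested separations of this kind fit into one cube. We show that about $N^\theta$ values per cube suffice, where the right values depend on the cube and on $P$.

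### 2.2 Relation to multicalibration and other tools

Swap-agnostic learning is qualitatively equivalent to swap multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Reductions to regression appear in Globus-Harris et al. (2023), Garg et al. (2024), and Luo et al. (2025). Sharp sample bounds for multicalibration concern worst-case group families (Collina et al., 2026; Noarov and Roth, 2026), and Okoroafor (2026b) studies the swap version and ERM oracles. Our lower bound follows Collina et al. (2026) in perturbing a staircase of means that cannot be coarsened. We fit such a staircase into every small cube and test it with smooth functions.

Lemma 4 finds a model that passes tests chosen as a function of the model itself. This is the form of code-access outcome indistinguishability (Dwork et al., 2021). Błasiok et al. (2024) obtain multicalibration from size-penalized loss minimization. Our proof combines that idea with description-length penalties (Barron and Cover, 1991) and a midpoint argument from aggregation (Audibert, 2007). It adds a sequence of restarts that removes the accumulated description length.

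The sequences counted in Section 4 are a one-sided relative of eluder sequences (Russo and Van Roy, 2013). Lemma 6 adapts the use of exterior points in polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975), and recovers its exponent $(D+1)/2$ for quadratic remainders. Lemma 7 is in the spirit of Yomdin (1984). Both are proved here.

## 3 The Sparse-Menu Reduction

Fix an integer $J\ge1$. For $0\le k\le J$, put

$$r_k=2^{-J-k},\qquad\epsilon=r_0^{2s}=r_J^s,\qquad N_k=r_k^s/\epsilon.$$

Thus $N_0=\epsilon^{-1/2}$ and $N_J=1$. Let $\mathcal C_k$ be the partition of $[0,1)^D$ into dyadic cubes of side $r_k$. Let $\Delta_*$ be the largest power of two not exceeding $\sqrt\epsilon$. Forecasts lie in $\Gamma=\{\Delta_*,2\Delta_*,\dots,1\}$.

For a selector $\phi:\Gamma\to\mathcal H$, write $f_p=\phi(p)-p$. At a context $x$ with conditional mean $\eta$, its *gain* over the forecast $p$ is

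$$2(\eta-p)f_p(x)-f_p(x)^2.\tag{5}$$

**Menus.** Fix a selector. For each dyadic $\Delta\in(\Delta_*,1]$, set

$$\mu=\frac{\epsilon}{2\Delta(J+1)}.$$

We build a list $\mathcal L_\Delta(A)$ for every cube $A$, from coarse to fine. A cube in $\mathcal C_0$ receives the candidates $\Delta,2\Delta,\dots,1$. Every other cube receives its parent's list. A cube $A\in\mathcal C_k$ scans its candidates in increasing order. It keeps $b$ if some *witness* $x\in A$ satisfies

$$f_b(x)\le-(J+1-k)\mu,\qquad f_{b'}(x)>-(J-k)\mu\ \text{ for every }b'\text{ already kept}.\tag{6}$$

Finally, define

$$\mathrm{Menu}(A)=\{1\}\cup\bigcup_\Delta\{b,\ b-\Delta/2:\ b\in\mathcal L_\Delta(A)\}\subseteq\Gamma.$$

The menu of a cube is contained in the menu of its parent.

**Lemma 2 (Menus suffice).** *For every $x\in A\in\mathcal C_J$ and every $\eta\in[0,1]$, some $p\in\mathrm{Menu}(A)$ has gain (5) at most $\epsilon$.*

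*Proof.* Suppose a candidate $b$ for a cube of $\mathcal C_k$ containing $x$ has $f_b(x)\le-(J+1-k)\mu$. By (6), the cube keeps some $b'\le b$ with $f_{b'}(x)\le-(J-k)\mu$. Iterating over $k=0,\dots,J$ gives, for $b\in\{\Delta,2\Delta,\dots,1\}$,

$$f_b(x)\le-\frac{\epsilon}{2\Delta}\quad\Longrightarrow\quad f_{b'}(x)\le0\ \text{ for some }b'\in\mathcal L_\Delta(A),\ b'\le b.\tag{7}$$

Assume that every value on the menu has gain above $\epsilon$. Let $b_\Delta$ be the least positive multiple of $\Delta$ that is at least $\eta$. We show by induction that $b_\Delta$ is on the menu. This holds for $b_1=1$.

Suppose it holds for $b=b_\Delta$ with $\Delta>\Delta_*$. Since $0\le b-\eta\le\Delta$, gain above $\epsilon$ forces $f_b(x)<-\epsilon/(2\Delta)$. Take $b'$ from (7). If $b'<b$, then $b'<\eta$ and the gain at $b'$ is nonpositive, a contradiction. Hence $b\in\mathcal L_\Delta(A)$, and $b_{\Delta/2}\in\{b,b-\Delta/2\}$ is on the menu.

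It follows that $b_{\Delta_*}$ is on the menu. Its gain is at most $(b_{\Delta_*}-\eta)^2\le\epsilon$, a contradiction. $\square$

Different selectors have different menus, so a mixture of the corresponding predictors may use every forecast value in every cube. The next quantity is not increased by such mixing. Write $\pi_p(x)$ for the probability of forecasting $p$ at $x$.

**Definition 3 (Width).** *The width of $\pi$ at scale $k$ is*

$$W_k(\pi)=\sum_{A\in\mathcal C_k}\sum_{p\in\Gamma}\ \sup_{x\in A}\pi_p(x).$$

For a deterministic predictor, $W_k$ counts the pairs of a cube and a value that occur. In general it is convex in $\pi$.

Minimax duality will give a predictor of small width for any known distribution. We cannot simply apply this to the empirical distribution, because the predictor could then depend on individual labels. We use the following estimator instead. Write $Pg$ for the expectation of $g$ under $P$.

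**Lemma 4 (Self-consistent model).** *Let $Z$ be finite, $n,K\ge2$, and $\delta\in(0,1)$. Assign to each distribution $Q$ on $Z$ an arbitrary set $\mathcal G_Q$ of at most $K$ real functions on $Z$. There is an estimator that uses $O(n\log^5(nK|Z|/\delta))$ samples from any $P$ and, with probability at least $1-\delta$, returns $Q$ such that*

$$|Pg-Qg|\le\sqrt{\frac{Qg^2}{n}}+\frac{\|g\|_\infty}{n}\qquad\text{for every }g\in\mathcal G_Q.\tag{8}$$

The proof is in Appendix A.

**Theorem 5 (Menu reduction).** *Suppose that for every selector and every $k$,*

$$\sum_{A\in\mathcal C_k}|\mathrm{Menu}(A)|\le B_k.$$

*Put $n=\lceil\max_kB_kN_k^2\rceil$. Then $Cn(J+\log n)^5$ samples suffice for expected swap excess at most $CJ\epsilon$.*

*Proof.* Round contexts down to a dyadic lattice $X_0$ of spacing $r_*\le r_J$ with $r_*^{\min(s,1)}\le\epsilon$ and $\log|X_0|=O(J)$. This moves every $h\in\mathcal H$ by $O(\epsilon)$. We may therefore work on $Z=X_0\times\{0,1\}$.

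Let $\Pi$ be the set of $\Gamma$-valued randomized predictors on $X_0$ with $W_k(\pi)\le B_k$ for all $k$. It is compact and convex. Fix a distribution $Q$ on $Z$ and a selector. Apply Lemma 2 at each $x$, with $\eta$ the conditional mean under $Q$. This gives a deterministic predictor whose expected gain is at most $\epsilon$. It belongs to $\Pi$ because the menus are nested.

The expected gain is linear in $\pi$ and concave in the selector, and $\mathcal H$ is convex. The minimax theorem (Sion, 1958) therefore gives a single predictor with

$$\pi^Q\in\Pi,\qquad\mathrm{Swap}_Q(\pi^Q)\le\epsilon.\tag{9}$$

Appendix B defines a set $\mathcal G_Q$ of $2^{O(J)}$ local polynomial moments of $\pi^Q$. It shows that (8) implies

$$\mathrm{Swap}_P(\pi^Q)\le C\Big[\epsilon+\frac{B_0}{n}+\sum_{k=1}^Jr_k^s\Big(\sqrt{\frac{B_k}{n}}+\frac{B_k}{n}\Big)\Big].\tag{10}$$

Since $B_k/n\le N_k^{-2}\le1$ and $r_k^s/N_k=\epsilon$, the right side is at most $CJ\epsilon$. Run the estimator of Lemma 4 with $\delta=\epsilon$ and output $\pi^Q$. The failure event adds at most $\epsilon$ to the expectation. $\square$

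## 4 Menus for Hölder Classes

Fix $\Delta$ and $A\in\mathcal C_k$. Let $b_1<\dots<b_L$ be the values in $\mathcal L_\Delta(A)$, with witnesses $x_1,\dots,x_L$. The functions $g_i=f_{b_i}+(J-k)\mu$ satisfy $[g_i]_s\le1$ and $|g_i|\le2$. By (6),

$$g_i(x_i)\le-\mu,\qquad g_i(x_j)>0\quad(j>i).\tag{11}$$

Each $g_i$ peels one witness away from all later ones. For $s\le1$, this only says that the witnesses form a packing. For $s>1$, steep functions can separate much closer points, and we need two estimates. The first limits peeling within a cube. The second says that a steep function vanishes in few cubes.

**Lemma 6 (Peeling).** *Let $1<\sigma\le2$ and $\delta>0$. Suppose $z_1,\dots,z_L\in[0,1]^D$ and vectors $|v_i|\le1$ satisfy*

$$v_i\cdot(z_j-z_i)+|z_j-z_i|^\sigma\ge\delta\qquad(i<j).$$

*Then $L\le C(1+\delta^{-1-(D-1)/\sigma})$.*

*Proof.* We may assume $\delta\le1$. Put $w=(\delta/2)^{1/\sigma}$, $a=w^{2-\sigma}\in[w,1]$, and $e_i=av_i$. Since $|y|^\sigma\le w^\sigma+|y|^2/a$, every $y=z_j-z_i$ with $j>i$ satisfies

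$$e_i\cdot y+|y|^2\ge w^2.$$

For $i<L$, put $a_i=|e_i|+w$ and consider the tube

$$T_i=\{z_i-\tau e_i+\xi:\ \tfrac18\le\tau\le\tfrac14,\ |\xi|\le w/4\}\subseteq[-1,2]^D.$$

Its volume is at least $ca_iw^{D-1}$. For $z\in T_i$ and $j>i$,

$$\begin{aligned}|z-z_j|^2-|z-z_i|^2&=|y|^2+2\tau e_i\cdot y-2\xi\cdot y\\&\ge2\tau w^2+\tfrac12|y|^2-2|\xi||y|\ \ge\ \tfrac14w^2-2|\xi|^2\ \ge\ \tfrac18w^2.\end{aligned}$$

Let $d_i(z)=\min\{a,\ \mathrm{dist}(z,\{z_i,\dots,z_L\})\}$, which is nondecreasing in $i$. On $T_i$ we have $|z-z_i|\le a_i/4\le a/2$, so

$$d_{i+1}(z)-d_i(z)\ge\sqrt{|z-z_i|^2+w^2/8}-|z-z_i|\ge\frac{w^2}{8a_i}.$$

Integrating over $[-1,2]^D$ and summing over $i$ gives $c(L-1)w^{D+1}\le3^Da$. Hence $L-1\le Cw^{-\sigma-(D-1)}$. $\square$

For $s>1$, let $|\nabla^jg|$ be the largest absolute partial derivative of order $j$. Define the *local scale*

$$\varrho_g(x)=\max_{1\le j\le\ell}|\nabla^jg(x)|^{1/(s-j)}.$$

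**Lemma 7 (Sparse zero sets).** *Let $s>1$, $[g]_s\le1$, and $|g|\le2$. Let $r<R\le1$ be dyadic. At most $Cr^{-D}(r/R)\log(1/r)$ dyadic cubes of side $r$ in $[0,1)^D$ contain both a zero of $g$ and a point with $R/2<\varrho_g\le R$.*

Appendix C gives the proof.

**Proposition 8 (Menu size).** *Theorem 5 applies with $B_k=CJ^4r_k^{-D}N_k^\theta$ if $s\le2$, and with $B_k=CJ^4r_k^{-D}N_0^\theta$ if $s>2$.*

*Proof.* Fix $k$ and $\Delta$. Write $r=r_k$ and $t=r^s/\mu$. The number of initial candidates is

$$1/\Delta=2(J+1)N_k/t.$$

We use the inequality

$$\min\{N_k/u,\ 1+u^\lambda\}\le2N_k^\theta\qquad(u>0),\tag{12}$$

which follows by comparing $u$ with $N_k^{1/(1+\lambda)}$.

Suppose $s\le1$. Then (11) gives $|x_i-x_j|^s\ge\mu$, so each list has at most $C(1+t^{D/s})$ entries. It also has at most $1/\Delta$ entries. By (12), its length is at most $CJN_k^\theta$.

Now suppose $s>1$. Give an entry $b_i$ the *type* $R$, the least dyadic number that is at least $\max\{r,\varrho_{g_i}(x_i)\}$. There are $O(J)$ types. Fix one, and put $\rho=r/R$ and $u=t/\rho$. We count entries of this type in two ways.

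*By forecast value.* Discard the last entry of each list, which removes at most $r^{-D}$ entries. For every other entry, (11) shows that $g_i$ has a zero in the cube. The function $g_i$ depends on $b_i$ but not on the cube. Lemma 7 therefore bounds the total number of remaining entries by

$$CJr^{-D}\rho/\Delta\le CJ^2r^{-D}N_k/u.\tag{13}$$

For $R=r$, this bound is immediate.

*By cube.* Write $x_j-x_i=rz$ for two witnesses of type $R$ in one cube, with $i<j$. If $s\le2$, Taylor expansion at $x_i$ and (11) give

$$v_i\cdot z+C|z|^s\ge1/t,\qquad|v_i|\le C\rho^{1-s}\le C/\rho.$$

Multiply by $\rho/C$ and apply Lemma 6 with $\sigma=s$ and $\delta=c/u$. The cube has at most $C(1+u^\lambda)$ such entries.

If $s>2$, consider only $k=0$. Then $t\ge1$ because $\Delta>\sqrt\epsilon$. Derivatives of order $j$ at $x_i$ are at most $R^{s-j}$, so Taylor expansion gives

$$v_i\cdot z+C\rho^{2-s}|z|^2\ge1/t,\qquad|v_i|\le C\rho^{1-s}.$$

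Multiply by $\rho^{s-1}/C$ and note that $\rho^{s-1}/t\ge u^{-(s-1)}$. Lemma 6 with $\sigma=2$ again gives at most $C(1+u^\lambda)$ entries.

Combining the count by cube with (13) and (12), each pair $(\Delta,R)$ contributes at most $CJ^2r^{-D}N_k^\theta$ entries. There are $O(J^2)$ pairs. This proves the claim for $s\le2$, and for $s>2$ at $k=0$. Nested menus allow $B_k=2^{kD}B_0$, which covers the remaining case. $\square$

*Proof of the upper bounds in Theorem 1.* We have $r_k^{-D}=(\epsilon N_k)^{-\alpha}$ and $1\le N_k\le\epsilon^{-1/2}$. For $s\le2$,

$$B_kN_k^2=CJ^4\epsilon^{-\alpha}N_k^{2+\theta-\alpha}\le CJ^4\max\{\epsilon^{-(2+\alpha+\theta)/2},\ \epsilon^{-\alpha}\}.$$

For $s>2$,

$$B_kN_k^2=CJ^4\epsilon^{-\alpha-\theta/2}N_k^{2-\alpha}\le CJ^4\max\{\epsilon^{-(2+\alpha+\theta)/2},\ \epsilon^{-\alpha-\theta/2}\}.$$

Take the largest $J$ for which Theorem 5 needs at most $m$ samples. This gives the upper bound in (3) for $s\le2$, and (4) for $s>2$. If $D=1$ and $s>2$, then $\alpha<2$ and the first term of (4) dominates. $\square$

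## 5 Matching Lower Bounds

Fix $r\le1/4$ and put $\gamma=r^s$. A *block* is a cube $x_0+[0,r]^D\subseteq[0,1)^D$ with $x_0\in2r\mathbb Z^D$. There are $\Theta(r^{-D})$ blocks. Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals one on $[0,1]^D$ and is supported in $(-\frac12,\frac32)^D$. Its rescaled copies on distinct blocks have disjoint supports.

**Lemma 9 (Staircase bound).** *Fix $c_0\in(0,1]$. Let $S$ be a finite subset of the union of the blocks, and let $\eta:S\to[\frac13,\frac23]$. Suppose $p\mapsto f_p$ is measurable on $[\frac14,\frac34]$ and takes finitely many values, with $\|f_p\|_\infty,[f_p]_s\le1/c_0$. Suppose each $f_p$ vanishes at no more than one point of $S$ in each block, and satisfies*

$$(\eta(x)-p)f_p(x)\ge c_0\big(\gamma^2+f_p(x)^2\big)\tag{14}$$

*at all other points of $S$. Then $\mathcal M_m\ge c\gamma^2$ for $m\le|S|/\gamma^2$, where $c$ also depends on $c_0$.*

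*Proof.* Put $\beta=c_0\gamma/12$ and draw independent uniform signs $\omega_x$ for $x\in S$. Let $X$ be uniform on $S$, with $\mathbb E[Y\mid X=x]=\eta(x)+\beta\omega_x$. These means lie in $[\frac14,\frac34]$.

Condition on the sample and the learner's randomness. The signs remain independent. Let $\bar\omega_x$ and $v_x=1-\bar\omega_x^2$ be their conditional means and variances. Flipping one sign changes the sample law by relative entropy at most $\frac{64}{3}\beta^2m/|S|\le\frac12$. The quantity $\mathbb E|\bar\omega_x|$ is the total variation between the sample laws given $\omega_x=1$ and $\omega_x=-1$. Convexity and Pinsker's inequality bound it by $\frac12$, so $\mathbb Ev_x\ge\frac12$.

For $p\in[\frac14,\frac34]$, let $\chi_x$ be the copy of $\chi$ on the block of $x$ and define

$$g_p=\sum_{x\in S:\,f_p(x)=0}(\omega_x-\bar\omega_x)\chi_x,\qquad\phi(p)=p+\kappa(f_p+\beta g_p).$$

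Since $[\beta g_p]_s\le C$ and $|g_p|\le2$, a small constant $\kappa\le c_0/2$ ensures $\phi(p)\in\mathcal H$. The selector may depend on the signs and the sample, because the supremum in (1) is taken after both are fixed. For other $p$, use the hypothesis of the nearest endpoint of $[\frac14,\frac34]$. The gain is then at least the gain at that endpoint.

The conditional mean of $g_p$ is zero. At $x\in S$, the conditional expected gain is therefore

$$2\kappa(\eta+\beta\bar\omega_x-p)f_p+2\kappa\beta^2\,\mathbb E[\omega_xg_p]-\kappa^2\big(f_p^2+\beta^2\,\mathbb Eg_p^2\big),$$

with all functions evaluated at $x$. If $f_p(x)=0$, this equals $(2\kappa-\kappa^2)\beta^2v_x$. Otherwise $\mathbb E[\omega_xg_p]=0$ and $\mathbb Eg_p^2\le1$. Since $2\beta|f_p|\le c_0(\gamma^2+f_p^2)$, condition (14) makes the gain at least $\kappa(c_0-\kappa)(\gamma^2+f_p^2)$.

In both cases the gain is at least $c\gamma^2v_x$, whichever forecast is made. Average over $x$, the forecast, and the sample. $\square$

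**Proposition 10 (Three staircases).** *Let $\lambda'=D/s$. If $s\ge1$, one may also take $\lambda'=1+(D-1)/s$ or $\lambda'=s-1$. In each case, with $\theta'=\lambda'/(1+\lambda')$,*

$$\mathcal M_m\ge cm^{-2/(2+\alpha+\theta')}.$$

*Proof.* It suffices to satisfy Lemma 9 with $|S|\ge cr^{-D}\gamma^{-\theta'}=c\gamma^{-\alpha-\theta'}$. We can then take $\gamma$ to be a small multiple of $m^{-1/(2+\alpha+\theta')}$. Let $\psi$ be a smooth $[0,1]$-valued bump supported in the open unit cube centered at zero, with $\psi(0)=1$.

For the first two cases, put $\mu=\gamma^{1/(1+\lambda')}$ and $w=\mu^{1/s}$. We construct $L\asymp\mu^{-\lambda'}$ points $z_j\in[0,1]^D$ and functions $g_i$ with $\|\chi g_i\|_\infty,[\chi g_i]_s\le C$, such that

$$g_i(z_i)=0,\qquad\mathrm{sign}(j-i)\,g_i(z_j)\ge\mu\quad(j\ne i).\tag{15}$$

*Isolated points, $\lambda'=D/s$.* Enumerate $w\mathbb Z^D\cap[0,1]^D$ in any order and take

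$$g_i(z)=\mu\sum_j\mathrm{sign}(j-i)\,\psi\big((z-z_j)/w\big).$$

*Layers, $\lambda'=1+(D-1)/s$.* Enumerate $w\mathbb Z^{D-1}\cap[0,1]^{D-1}$ as $y_1,y_2,\dots$. Use the points $(y_a,2k\mu)$ in the unit cube, ordered first by $k$ and then by $a$. For $z_i=(y_a,2k\mu)$, take

$$g_i(y,z_D)=z_D-2k\mu+\mu\sum_{a'}\mathrm{sign}(a'-a)\,\psi\big((y-y_{a'})/w\big).$$

Its value at $(y_{a'},2k'\mu)$ is $2(k'-k)\mu+\mu\,\mathrm{sign}(a'-a)$, which gives (15). For $D=1$ the sum is absent.

In both cases, copy the points into every block and give each copy of $z_j$ the mean $\eta_j=\frac13+\frac{j}{3L}$. Given $p$, let $\eta_i$ be a nearest mean. Let $f_p$ be $\gamma$ times the sum of the rescaled copies of $\chi g_i$. Then $[f_p]_s\le C$ and $|f_p|\le C\gamma$. The function vanishes at the copies of $z_i$. At every other point of $S$,

$$(\eta-p)f_p\ge\frac{\gamma\mu}{6L}\ge c\gamma^2.$$

Thus (14) holds, and $|S|\asymp r^{-D}\gamma^{-\theta'}$.

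*A single ramp, $\lambda'=s-1$.* In the block with corner $x_0$, take the points $x_0+k\gamma e_D$ for integers $0\le k\le r/\gamma$. Put $\eta(x)=(1+x_D)/3$. Given $p$, let $a$ be the last coordinate of a point whose mean is nearest to $p$. Let $f_p(x)=\chi(x)(x_D-a)$. It vanishes at no more than one point of $S$ per block. Elsewhere on $S$, we have $|f_p|\ge\gamma$ and $(\eta-p)f_p\ge f_p^2/6$, so (14) holds. Here $|S|\asymp r^{-D}r/\gamma=r^{-D}\gamma^{-(s-1)/s}$. $\square$

*Proof of the lower bounds in Theorem 1.* Proposition 10 gives the first term in every case. For the second, take a grid of at least $2m$ points in $[0,1)^D$ with spacing $w\asymp m^{-1/D}$. Let $X$ be uniform on the grid and let $Y=(1+\omega_X)/2$ for independent uniform signs. Put $a=cw^s\le\frac18$, and let $p'$ be the projection of $p$ onto $[a,1-a]$. For small $c$, the function

$$\phi(p)=p'+a\sum_{x\text{ not sampled}}\omega_x\,\psi\big((\cdot-x)/w\big)$$

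belongs to $\mathcal H$. Replacing $p$ by $p'$ raises the loss by at most $a^2$. At an unsampled point, the bump lowers the conditional expected loss by $a-a^2$. At least half the points are unsampled, so $\mathcal M_m\ge a/2-2a^2\ge cm^{-s/D}$. $\square$

## 6 Discussion and Limitations

The cost of swapping has two sources. One is the regression problem inside each level set, which entropy measures. The other is the number of level sets that the class can force to meet in the same region, which entropy does not determine. For Hölder balls the extremal arrangement changes with smoothness. It consists of isolated points for $s\le1$, layers for $1\le s\le2$, and a single ramp for univariate classes with $s\ge2$.

Several questions remain. For $s>2$ and $D\ge2$, our upper bound uses only the one-sided condition (11), while the lower bound needs the two-sided condition (14). We do not know the exact exponent there. The estimator of Lemma 4 uses exhaustive search. The predictor is randomized, and the minimax step (9) relies on this. Finally, the results are offline. We make no claim about adversarial online swap regret for Hölder balls, and the online lower bounds of Dewasurendra (2026) for other classes are unaffected.

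## A The Self-Consistent Model

We prove Lemma 4. Let $n'=\lceil C_1n\rceil$ for a large absolute constant $C_1$, and put $\Lambda=\log(n'K|Z|/\delta)$. Drop zero functions and scale each test so that $\|g\|_\infty=1$. Let $U$ be uniform on $Z$.

**Derivations.** A *tilt* of $Q$ is a distribution

$$(1-1/n')\,Q\cdot\big(1+\zeta(g-Qg)\big)+U/n',$$

where $g$ is a member of $\mathcal G_Q$ or the square of one, and $\zeta\in[-\frac14,\frac14]$ is a multiple of $1/n'$. A *derivation* from a base model is a sequence of steps. Each step tilts an earlier model or takes the midpoint of two earlier models. Let $k(Q)$ be the fewest steps needed to derive $Q$ from the current base.

Every model derived from $U$ has all masses at least $1/(n'|Z|)$. Its risk $\mathcal R(Q)=-P\log Q$ therefore lies in $[0,\Lambda]$. For $k\le\Lambda n'$, each of the first $k$ steps has at most $2kKn'+k^2$ choices. Hence at most $e^{Ck\Lambda}$ models have $k(Q)=k$.

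**The estimator.** Put $I=\lceil\log_2(\Lambda n')\rceil+2$ and $\tau=1/(32I)$. Run $I$ phases, each with $n_1=\lceil Cn'\Lambda^2/\tau^2\rceil$ fresh samples. The total is $O(n\Lambda^5)$. The first base is $U$. Phase $i$ uses $\nu=\nu_i=(1+i/I)/n'$ and returns a minimizer $\widehat Q$ of

$$\text{empirical risk of }Q\ +\ (1+2\tau)\nu k(Q).$$

This becomes the next base. The last phase gives the output.

**One phase.** Condition on the base. Let $Q^*$ minimize $\mathcal R(Q)+\nu k(Q)$ over all derivable models, and put $k^*=k(Q^*)$. Both minimizers have $k\le\Lambda n'$. For a derivable $Q$, write

$$k=k(Q),\qquad a=\log(Q^*/Q),\qquad E=Pa=\mathcal R(Q)-\mathcal R(Q^*).$$

The midpoint of $Q$ and $Q^*$ needs at most $k+k^*+1$ steps. Its risk is $\mathcal R(Q^*)+E/2-P\log\cosh(a/2)$. Optimality of $Q^*$ thus gives $P\log\cosh(a/2)\le E/2+\nu(k+1)$. Since $|a|\le\Lambda$, we have $a^2\le C\Lambda\log\cosh(a/2)$, and so

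$$Pa^2\le C\Lambda\big(E+2\nu(k+1)\big).$$

Let $\widehat E$ be the empirical mean of $a$. Apply Bernstein's inequality and a union bound. With probability at least $1-\delta/I$, every $Q$ with $k\le\Lambda n'$ satisfies

$$|\widehat E-E|\le C\sqrt{\frac{(Pa^2)(k+1)\Lambda}{n_1}}+\frac{C(k+1)\Lambda^2}{n_1}\le\tau\big(E+3\nu(k+1)\big).$$

Take $Q=\widehat Q$ and put $F=E+\nu(k-k^*)\ge0$. Empirical optimality says $\widehat E+(1+2\tau)\nu(k-k^*)\le0$. Therefore

$$F+2\tau\nu(k-k^*)\le E-\widehat E\le\tau\big(F+2\nu k+\nu k^*+3\nu\big).$$

The terms in $k$ cancel, leaving $F\le4\tau\nu(k^*+1)$.

Suppose $Q'$ is derived from $\widehat Q$ in $k'$ steps. It is then derived from the base in at most $k+k'$ steps. Optimality of $Q^*$ yields

$$\mathcal R(\widehat Q)-\mathcal R(Q')\le F+\nu k'\le4\tau\nu(k^*+1)+\nu k'.\tag{16}$$

**Contraction.** Assume that all phases succeed, and let $k_i^*$ be the value of $k^*$ in phase $i$. The population minimizer of phase $i+1$ improves on its base by at least $\nu_{i+1}k^*_{i+1}$. Apply (16) from phase $i$ to this minimizer. Since $\nu_{i+1}-\nu_i=1/(In')$ and $\nu_i\le2/n'$,

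$$k^*_{i+1}\le8\tau I(k_i^*+1)=\frac{k_i^*+1}{4}.$$

These integers at least halve until they reach zero, where they stay. Hence $k_I^*=0$. By (16), no tilt of the output $Q$ lowers its risk by more than $4/n'$.

**From tilts to tests.** Let $g$ be a test or its square. Put $d=Pg-Qg$ and $V=P(g-Qg)^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, a tilt lowers the risk by at least $\zeta d-\zeta^2V-2/n'$. Rounding $\zeta$ toward zero shows that

$$\zeta d-\zeta^2V\le8/n'\qquad\text{for all real }|\zeta|\le\tfrac14.$$

Choose $\zeta$ with the sign of $d$ and $|\zeta|=\min\{\frac14,(Vn')^{-1/2}\}$. This gives

$$|d|\le9\sqrt{V/n'}+32/n'.\tag{17}$$

Now fix $g\in\mathcal G_Q$. For both $g$ and $g^2$, the corresponding $V$ is at most $2Pg^2+2Qg^2$. Applying (17) to $g^2$ gives $Pg^2\le3Qg^2+C/n'$. Applying it to $g$ then gives $|Pg-Qg|\le C(\sqrt{Qg^2/n'}+1/n')$. For large $C_1$, this is (8). $\square$

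## B Transfer from the Model

Write $\pi=\pi^Q$. For $0\le k\le J$, $A\in\mathcal C_k$, and $p\in\Gamma$, let $V_{A,p}$ be the space of functions on $Z$ of the form

$$\pi_p(x)\mathbf 1_A(x)\big(q(x)+y\,q'(x)\big),$$

where $q,q'$ are polynomials of degree at most $2\ell$. Its dimension is at most $C$. Equip it with the norm on the right side of (8) and choose an Auerbach basis. This is a basis of unit vectors in which each coefficient of a vector is at most its norm in absolute value. Let $\mathcal G_Q$ be the union of these bases. It has $2^{O(J)}$ elements, and (8) implies

$$|Pg-Qg|\le C\Big(\sqrt{Qg^2/n}+\|g\|_\infty/n\Big)\qquad\text{for all }g\in V_{A,p}.\tag{18}$$

Fix a selector. Let $T_kf_p$ equal, on each cube of $\mathcal C_k$, the degree-$\ell$ Taylor polynomial of $f_p$ at a corner. Then $|f_p-T_kf_p|\le Cr_k^s$. Put $q_{p,0}=T_0f_p$ and $q_{p,k}=T_kf_p-T_{k-1}f_p$ for $k\ge1$. We have

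$$|q_{p,0}|\le C,\qquad|q_{p,k}|\le Cr_k^s\ \ (k\ge1),\qquad|f_p-T_Jf_p|\le C\epsilon.$$

Since $|f_p-q_{p,0}|\le C\sqrt\epsilon$, we also have $f_p^2\ge q_{p,0}^2/2-C\epsilon$ and $q_{p,0}^2\ge f_p^2/2-C\epsilon$. The selector's gain under $P$ is therefore at most

$$\sum_pP\Big[\pi_p\Big(2(Y-p)\sum_{k=0}^Jq_{p,k}-\tfrac12q_{p,0}^2\Big)\Big]+C\epsilon.\tag{19}$$

We replace $P$ by $Q$ one scale at a time. Let $w_{A,p}=\max_{x\in A}\pi_p(x)$.

For $A\in\mathcal C_0$, take $g=\pi_p\mathbf 1_A\big(2(Y-p)q_{p,0}-\frac12q_{p,0}^2\big)$. Then $|g|\le C\pi_p\mathbf 1_A|q_{p,0}|$, and (18) gives

$$Pg-Qg\le C\sqrt{\frac{w_{A,p}\,Q[\pi_p\mathbf 1_Aq_{p,0}^2]}{n}}+\frac{Cw_{A,p}}{n}\le\tfrac14Q[\pi_p\mathbf 1_Aq_{p,0}^2]+\frac{Cw_{A,p}}{n}.$$

The last terms sum to at most $CB_0/n$.

For $A\in\mathcal C_k$ with $k\ge1$, take $g=2\pi_p\mathbf 1_A(Y-p)q_{p,k}$. Then

$$|Pg-Qg|\le Cr_k^s\Big(\sqrt{\frac{w_{A,p}\,Q[\pi_p\mathbf 1_A]}{n}}+\frac{w_{A,p}}{n}\Big).$$

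Since $\sum_{A,p}Q[\pi_p\mathbf 1_A]=1$, the Cauchy–Schwarz inequality bounds the sum over $A$ and $p$ by $Cr_k^s(\sqrt{B_k/n}+B_k/n)$.

Apart from these errors, (19) is at most

$$\sum_pQ\big[\pi_p\big(2(Y-p)T_Jf_p-\tfrac14q_{p,0}^2\big)\big]+C\epsilon\le\sum_pQ\big[\pi_p\big(2(Y-p)f_p-\tfrac18f_p^2\big)\big]+C\epsilon.$$

The final sum is eight times the gain under $Q$ of the selector $p\mapsto p+f_p/8$. This selector takes values in $\mathcal H$ by convexity, so (9) bounds the sum by $8\epsilon$. This proves (10).

## C Zero-Set Details

We prove Lemma 7. We may assume $R\ge C_0r$ for a large constant $C_0$, since otherwise the bound is trivial. Call a point of $[0,1)^D$ *marked* if $R/2<\varrho_g\le R$. We estimate the integral of

$$\Psi=\frac{|\nabla g|}{|g|+r^s}$$

from above on balls and from below on cubes.

**Upper estimate.** Let $x_0$ be marked. Choose $j\le\ell$ with $|\nabla^jg(x_0)|>(R/2)^{s-j}$. On the unit sphere, the form $e\mapsto\partial_e^jg(x_0)$ has maximum modulus at least $cR^{s-j}$ and Lipschitz constant at most $CR^{s-j}$. Its modulus is thus at least $cR^{s-j}/2$ on a cap of constant radius. Choose unit vectors $e_1,\dots,e_D$ in this cap such that $|v|\le C\sum_i|v\cdot e_i|$ for all $v$.

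Let $U$ be the ball of radius $\kappa R$ about $x_0$, where $\kappa\le1$. Taylor expansion and $\varrho_g(x_0)\le R$ show that derivatives of order $j$ vary by at most $C\kappa^{s-\ell}R^{s-j}$ on $U$. Fix $\kappa$ so small that no $\partial_{e_i}^jg$ vanishes on $U$.

By Rolle's theorem, each chord of $U$ in direction $e_i$ splits into at most $j$ intervals on which $g$ is monotone. The integral of $|\partial_{e_i}g|/(|g|+r^s)$ along the chord is therefore at most $C\log(1/r)$. Fubini's theorem gives

$$\int_U\Psi\le CR^{D-1}\log(1/r).\tag{20}$$

**Lower estimate.** Let $A$ be a cube of side $r$ containing a marked point and a zero of $g$. Let $q$ be the degree-$\ell$ Taylor polynomial at the marked point. Then $|\nabla g-\nabla q|\le Cr^{s-1}$ on $A$. By equivalence of norms on polynomials, the mean of $|\nabla q|$ on $A$ is comparable to its supremum. For the index $j$ that makes the point marked, this supremum is at least

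$$cr^{j-1}(R/2)^{s-j}\ge c(C_0/2)^{s-\ell}r^{s-1}.$$

Put $G=\sup_A|\nabla g|$. For large $C_0$, it follows that $G\ge r^{s-1}$ and that $|\nabla g|$ has mean at least $cG$ on $A$. Since $g$ has a zero in $A$, also $|g|+r^s\le CrG$ there. Hence

$$\int_A\Psi\ge cr^{D-1}.\tag{21}$$

Take a maximal $\kappa R/2$-separated set of marked points. It has at most $CR^{-D}$ elements. For large $C_0$, every cube being counted lies in the ball of radius $\kappa R$ about one of them. By (20) and (21), the number of cubes is at most

$$CR^{-D}(R/r)^{D-1}\log(1/r)=Cr^{-D}(r/R)\log(1/r).\qquad\square$$
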